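# A Factor-Two Reduction from Covering Steiner Problems to Group Steiner Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A group Steiner problem asks for a cheapest network that reaches at least one vertex in each of several given groups. In the covering version each group has a requirement, and the network must collect that much supply from the vertices of the group. The covering version has usually been treated anew for each kind of network.

We give a general reduction that applies whenever two networks can be merged for at most the sum of their costs. It is randomized and runs in polynomial time. It turns any algorithm with ratio $\rho$ for the group version, on polynomially many groups, into an algorithm with ratio $2\rho$ for the covering version. All requirements are met exactly, and the supplies may be arbitrary positive rationals written in binary. The factor 2 is the best possible for black-box reductions, and such reductions must lose a polynomial factor if the requirements are replaced by a matroid constraint. One consequence is a randomized quasi-polynomial-time $O(\log^2(mN)/\log\log(mN))$-approximation for the directed covering Steiner problem with arbitrary supplies, where $m$ is the number of groups and $N$ their largest size.

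## 1 Introduction

### 1.1 Problem statement

Let $V$ be a set of $n$ vertices. We are given, usually implicitly, a class of *networks*, such as the subtrees of a graph that contain a root. A network $H$ spans a set $V(H)\subseteq V$ and has a cost $c(H)\ge 0$.

We are also given *groups* $g_1,\dots,g_m\subseteq V$. Each vertex $v\in g_i$ has a rational *supply* $a_i(v)>0$, and each group has a rational *requirement* $k_i$. A set $S\subseteq V$ is *feasible* if

$$\sum_{v\in S\cap g_i}a_i(v)\ \ge\ k_i\qquad\text{for } i=1,\dots,m. \tag{1.1}$$

The *covering version* of the problem asks for a cheapest network $H$ with $V(H)$ feasible. The *group version* is the special case in which all supplies and requirements equal 1. We write $N$ for the largest size of a group. When all supplies equal 1 we speak of *unit supplies*; the requirements are then integers, and $K$ denotes the largest of them.

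### 1.2 Notation and terminology

We abbreviate the left side of (1.1) to $a_i(S)$. A set $S$ *hits* a set $R$ if $S\cap R\neq\emptyset$, and *avoids* $R$ otherwise. It hits a family if it hits every member. Our reduction creates instances of the group version, and we call their groups *tests* to distinguish them from the groups of the input. Logarithms in asymptotic bounds are taken to be at least 1.

### 1.3 Assumptions

We use four assumptions, of which only the second is a real restriction.

(1) The set $V(H)$ and the cost $c(H)$ can be computed from $H$ in polynomial time.

(2) From networks $H$ and $H'$ one can compute in polynomial time a network that spans at least $V(H)\cup V(H')$ and costs at most $c(H)+c(H')$.

(3) Every requirement satisfies $0<k_i\le a_i(g_i)$.

(4) Coins with any given rational bias are available.

A class of networks that satisfies (1) and (2) is *mergeable*. Trees through a root are mergeable under edge costs and under vertex costs. They remain so if the cost is the maximum degree, or a monotone norm of several edge costs. Other examples are arborescences out of a root, closed walks through a root, and subgraphs in which a vertex counts as spanned when it has a prescribed number of disjoint paths to the root. For unrooted trees one tries every root.

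Assumption (3) only excludes requirements that are vacuous or impossible. The coins in (4) can be simulated with fair bits in expected polynomial time.

### 1.4 Special cases

For subtrees of an edge-weighted tree, Garg, Konjevod and Ravi [7] gave an $O(\log N\log m)$-approximation for the group version. Konjevod, Ravi and Srinivasan [13] obtained $O(\log N\log(mK))$ for the covering version with unit supplies, using a new relaxation that they solve and round repeatedly. Even, Kortsarz and Slany [6] reached the same guarantee by another formulation, and Gupta and Srinivasan [10] removed the dependence on $K$.

On general undirected graphs, Hajiaghayi and Yun [11] recently obtained $O(\log n\log m)$ for the group version. Belgi and Nutov [3] improved this to $O(\log\min\{n,m\}\log m)$ and extended it to arbitrary supplies. They meet the requirements exactly at a constant loss. Their argument calls an orienteering algorithm designed for capped supplies, and it uses vertex prices that are specific to undirected trees and to closed walks.

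Other settings show the same pattern. With additive vertex costs the group version is set cover. The logarithmic ratio for its covering version, due to Kolliopoulos and Young [12], uses the knapsack-cover inequalities of Carr et al. [5]. For arborescences, Grandoni, Laekhanukit and Li [9] approximate the group version within $O(\log^2m/\log\log m)$ in quasi-polynomial time. Ghuge and Nagarajan [8] extend this to the problem of spanning a base of a matroid (see Călinescu and Zelikovsky [4]), with the rank in place of $m$. This includes unit supplies, but supplies written in binary would need exponential rank.

The closest black-box result that we know is due to Kortsarz and Nutov [14]. It concerns trees of minimum degree and a single requirement $k$ with unit supplies. They reduce this problem to its group version and lose a factor $O(\log k)$.

### 1.5 Results

We prove that for every mergeable class, a ratio $\rho$ for the group version gives a ratio $2\rho$ for the covering version (Theorem 3.4). The reduction is randomized and takes polynomial time. It leaves the underlying graph and its costs unchanged, and each test is a subset of an input group. The ratio $\rho$ must hold for a number of tests polynomial in $m$ and $N$. For unit supplies, a number polynomial in $m$ and $K$ is enough (Theorem 4.2).

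The underlying statement does not involve costs (Theorem 3.3). We build a growing family of tests and let an adversary answer each time with any set that hits the family. With high probability a given feasible set, unknown to us, hits all the tests, and within polynomially many rounds two of the answers have a feasible union.

Two unconditional lower bounds show the limits of black-box reductions with polynomially many tests. None has a factor below 2, even for one requirement with unit supplies and an exact algorithm for the group version (Theorem 2.2). For the requirement to span a matroid, the factor is $\Omega(n^{1/6})$ (Theorem 5.6).

Section 5.1 gives three applications. The $O(\log N\log(mK))$ bound of [13] follows from the theorem of [7] with no further rounding. The directed bound extends to arbitrary supplies, which to our knowledge is new. The factor $O(\log k)$ of [14] becomes 2. We do not improve the polynomial-time ratio of [3] for undirected edge costs. Our polynomials have large degree, so the reduction is most useful when $\rho$ grows slowly with the number of groups.

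## 2 Replacing a requirement by tests

It is not enough to use tests that every feasible set must hit. For the requirement $|S|\ge n/2$, each such test has more than $n/2$ vertices, so any $\mu$ of them can be hit by $1+\log_2\mu$ vertices. We therefore use random tests, which exclude some feasible sets but are unlikely to exclude a given one.

### 2.1 A first reduction

If the requirements need only be met approximately, one family of tests suffices. The argument is the familiar sampling method for approximate counting; see, for example, Stockmeyer [16].

**Proposition 2.1.** *For $0<\eta<1$ there is a random family of $(2mN)^{O(1/\eta)}$ sets with the following property. For each feasible $S^*$, with probability at least $1/2$, the set $S^*$ hits the family and every $S$ that hits the family has $a_i(S)>(1-\eta)k_i$ for all $i$.*

*Proof.* Let $L$ be the least multiple of $4m$ with $L^\eta\ge 4m(N+\log_2(4m))$. For each $i$ draw $L/(4m)$ independent subsets of $g_i$, including each vertex $v$ independently with probability $1-L^{-a_i(v)/k_i}$. A set $S$ avoids one such subset with probability $L^{-a_i(S)/k_i}$. Thus $S^*$ avoids some member of the family with probability at most $1/4$.

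If $a_i(S)\le(1-\eta)k_i$, then $S$ hits all the subsets drawn for $i$ with probability at most $\exp(-L^\eta/(4m))\le 2^{-N}/(4m)$. There are at most $m2^N$ choices of $i$ and $S\cap g_i$, so a union bound completes the proof. $\square$

One can repeat this on the remaining deficits, but each repetition buys another network and may reduce the deficits by only a constant factor. The difficulty is to meet the requirements exactly with a bounded number of networks.

### 2.2 A lower bound

Let $c$ be a monotone and subadditive function on the subsets of $V$. The subsets themselves then form a mergeable class. A *black-box reduction* knows the requirements and has unlimited computing power, but it learns about $c$ only through queries. It may ask for a value $c(S)$, or ask an *exact oracle* for a cheapest set that hits a family of nonempty tests. It is *$L$-bounded* if it makes at most $L$ queries and each family has at most $L$ members.

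**Theorem 2.2.** *Let $|V|=2k$, let the only requirement be $|S|\ge k$, and let $L=2^{\sqrt k/8}$. For every randomized $L$-bounded reduction there are a monotone subadditive cost and an exact oracle for which the reduction finds a feasible set of cost less than twice the optimum with probability $o(1)$, as $k\to\infty$.*

*Proof.* Let $T$ be a uniformly random $k$-subset of $V$. Put $c(\emptyset)=0$, put $c(S)=1$ if $0<|S|<k$ or $S=T$, and put $c(S)=2$ otherwise. This function is monotone and subadditive. The optimum is 1, and every feasible set other than $T$ costs 2.

If a family can be hit by fewer than $k$ vertices, the oracle returns a smallest hitting set, chosen independently of $T$. Otherwise it returns $T$ if $T$ hits the family, and $V$ if not. Call a query *revealing* if it asks for $c(T)$ or is answered by $T$.

Fix a family of at most $L$ tests that cannot be hit by fewer than $k$ vertices. We bound the probability that $T$ hits it. Let $h=\lfloor\sqrt{k/2}\rfloor$. Draw $T$ as a random $(k-h)$-set $T_0$ followed by a random $h$-subset $T_1$ of the other $k+h$ vertices. The set $T_0$ avoids a given test of more than $h$ vertices with probability at most $((k+h)/(2k))^h\le(3/4)^h$.

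Suppose that $T_0$ hits all such tests. The tests that it avoids have at most $h$ vertices each, and they cannot be hit by fewer than $h$ vertices. Any $h$-set that hits them can be listed by repeatedly taking the first test not yet hit and naming a vertex of the $h$-set in it. So there are at most $h^h$ such sets, and $T_1$ is one of them with probability at most

$$h^h\Big/\binom{k+h}{h}\ \le\ (h^2/k)^h\ \le\ 2^{-h}.$$

Thus a fixed family is revealing with probability at most $(L+1)(3/4)^h$. The same bound holds for a fixed value query.

Now fix the coins of the reduction and run it with the non-revealing answers, which do not depend on $T$. Treat its output as one more value query. The true run is identical unless one of these queries is revealing. This has probability at most $(L+1)^2(3/4)^h=o(1)$. Averaging gives a single $T$ for which the reduction succeeds with probability $o(1)$. $\square$

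### 2.3 A random tree

Fix one requirement and omit its index. Let $s=a(g)-k\ge0$ be its *slack*, and call a set $R\subseteq g$ *blocking* if $a(R)>s$. A set $S$ violates the requirement exactly when $g\setminus S$ is blocking. In particular, a set that satisfies the requirement hits every blocking set.

We define a random rooted tree whose nodes are labeled by subsets of $g$. The root has label $\emptyset$. A node with a blocking label is a leaf. A node with any other label $R$ receives, independently for each $v\in g\setminus R$, a child labeled $R\cup\{v\}$ with probability

$$p(R,v)=\begin{cases}1&\text{if } R\cup\{v\}\text{ is blocking},\\[4pt] \dfrac{a(v)}{s-a(R)}&\text{otherwise.}\end{cases}\tag{2.2}$$

In the second case $0<a(v)\le s-a(R)$, so this is a probability. Different nodes use independent coins, even if their labels agree. The tree has depth at most $N$, and a node has at most $N$ children. We say that a node is blocking, or is avoided by $S$, when this is true of its label. A set that avoids a node also avoids its ancestors.

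This is the top-down experiment used for rounding in [7, 13], applied here to a tree of subsets. The tree may be exponentially large, but a set that satisfies the requirement is expected to avoid very little of it.

**Lemma 2.3.** *Let $S\subseteq V$.*

*(a) If $S$ satisfies the requirement, the expected number of non-root nodes that it avoids is at most $N$.*

*(b) If $S$ violates the requirement, it avoids some blocking node with probability at least $1/(N+1)$.*

*Proof.* Let $Z=g\setminus S$. The nodes avoided by $S$ are those whose labels lie in $Z$.

(a) Here $a(Z)\le s$, so no subset of $Z$ is blocking. A node with label $Z$ has no avoided child. For a node with label $R\subsetneq Z$, the expected number of avoided children is

$$\sum_{v\in Z\setminus R}p(R,v)=\frac{a(Z)-a(R)}{s-a(R)}\le1.$$

Hence the expected number of avoided nodes at each depth is at most 1.

(b) Here $a(Z)>s$. If $R\subseteq Z$ is not blocking, then $\sum_{v\in Z\setminus R}p(R,v)\ge1$. Indeed, either some term comes from the first case of (2.2), or the sum equals $(a(Z)-a(R))/(s-a(R))>1$.

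Consider a node with label $R\subseteq Z$ and put $d=|Z\setminus R|$. We show by induction on $d$ that its subtree contains an avoided blocking node with probability at least $1/(d+1)$. This is clear if $R$ is blocking, which includes the case $d=0$. Otherwise, by independence, the probability is at least

$$1-\prod_{v\in Z\setminus R}\Bigl(1-\frac{p(R,v)}{d}\Bigr)\ \ge\ 1-\mathrm e^{-1/d}\ \ge\ \frac1{d+1}.$$

At the root $d\le N$. $\square$

## 3 The main algorithm

Let $0<\varepsilon<1$ be the permitted probability of failure. Put

$$\delta=\frac1{\lceil3/\varepsilon\rceil},\qquad Q=N+\lceil\log_2(m/\delta)\rceil,\qquad P=(N+1)Q,$$

$$W=\frac{mPN}{\delta},\qquad \Lambda=\frac{W^2}{\delta},\qquad t=mN\Lambda+1.$$

For each requirement $i$, let $F_i$ be a forest of $P$ independent copies of the tree of Section 2.3. Give every non-root node an independent, uniformly random *color* from $\{1,\dots,\Lambda\}$.

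In the analysis the forests and colors are drawn in advance, but the algorithm generates only the parts that it needs. To *expand* a node is to generate its children and their colors. A non-root node is *visible* once its parent has been expanded, and it stays visible afterwards. Initially the roots are expanded and no other node is.

The algorithm uses an oracle that may return any set hitting a given family of tests. For $j=1,\dots,t$, round $j$ has three steps.

1. Form the family $\mathcal H_j$. It contains the label of every visible blocking node. For every two visible nodes of the same color in the same forest, it also contains the union of their labels.
2. Obtain from the oracle a set $S_j$ that hits $\mathcal H_j$. If $S_l\cup S_j$ is feasible for some $l<j$, output this pair and stop.
3. Expand every node that was visible in Step 1, is avoided by $S_j$, and is not yet expanded.

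If round $t$ ends without output, the algorithm fails. Step 3 resembles the growth of the dictionary in Ziv–Lempel compression [17]: each time a path is matched, it becomes longer by one node.

Call $F_i$ *complete* if every set that violates requirement $i$ avoids some blocking node of $F_i$. Termination rests on the following bound, which does not grow with the number of rounds.

**Theorem 3.1.** *Suppose that $F_i$ is complete. In every round $j$ there are fewer than $N\Lambda$ indices $l<j$ for which $S_l\cup S_j$ violates requirement $i$.*

### 3.1 Proof of Theorem 3.1

We need two facts about the state of the forest at the beginning of round $j$.

**Lemma 3.2.** *(a) The set $S_j$ avoids at most $\Lambda$ visible nodes of $F_i$, and none of them is blocking.*

*(b) A node that has not been expanded is avoided by fewer than $N$ of the answers $S_1,\dots,S_{j-1}$.*

We first deduce the theorem. Suppose that $S_l\cup S_j$ violates requirement $i$. By completeness it avoids a blocking node $u$ of $F_i$. Both $S_l$ and $S_j$ then avoid every node on the path from the root to $u$.

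The first non-root node on this path is visible, because the roots are expanded. The node $u$ is not visible, by part (a). Let $w$ be the last visible node on the path. Its child on the path is not visible, so $w$ has not been expanded. We charge the index $l$ to $w$.

Every charged node is visible and avoided by $S_j$, so by part (a) at most $\Lambda$ nodes are charged. A node is charged by $l$ only if it is unexpanded and avoided by $S_l$, so by part (b) it is charged fewer than $N$ times. This proves the theorem.

It remains to prove the lemma. The label of a visible blocking node is a test, so $S_j$ hits it. If $S_j$ avoided two visible nodes of $F_i$ with the same color, it would avoid the union of their labels, which is also a test. There are $\Lambda$ colors, and (a) follows.

For (b), let $w$ be an unexpanded node. Let $w_1,\dots,w_d=w$ be the non-root nodes on the path to it, so that $d\le N$. Only visible nodes are expanded in Step 3, so at all times the expanded nodes among $w_1,\dots,w_d$ form an initial segment. Consider a round $l<j$ in which $S_l$ avoids $w$. The first unexpanded node on the path is visible in that round and is avoided by $S_l$. It is therefore expanded, and the segment grows. Since $w$ is still unexpanded, there have been at most $d-1$ such rounds. $\square$

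### 3.2 Analysis

We first bound the work. By Lemma 3.2(a), whose proof does not use completeness, a round expands at most $\Lambda$ nodes in each forest. A forest therefore never has more than $N(P+t\Lambda)$ visible nodes, and

$$|\mathcal H_j|\ \le\ mN^2(P+t\Lambda)^2.$$

This bound and the number $t$ of rounds are polynomial in $m$, $N$ and $1/\varepsilon$. The supplies enter only through the probabilities (2.2), the recognition of blocking labels, and the feasibility checks.

Now fix a feasible set $S^*$ and consider three events.

*All the forests are complete.* Whether $S$ violates requirement $i$, and which nodes of $F_i$ it avoids, depend only on $S\cap g_i$. By Lemma 2.3(b), a given violating set avoids no blocking node of $F_i$ with probability at most

$$\Bigl(1-\frac1{N+1}\Bigr)^{P}\le \mathrm e^{-Q}\le\frac{\delta}{m2^N}.$$

So this event fails with probability at most $\delta$.

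*The set $S^*$ avoids at most $W$ non-root nodes in all the forests together.* The expected number is at most $mPN$ by Lemma 2.3(a). By Markov's inequality this event fails with probability at most $\delta$.

*The non-root nodes avoided by $S^*$ have distinct colors.* Given the second event, this fails with probability at most $W^2/\Lambda=\delta$.

With probability at least $1-3\delta\ge1-\varepsilon$ all three events hold. They depend only on the forests, the colors and $S^*$, and not on the oracle. Suppose that they hold.

The set $S^*$ hits every blocking label because it is feasible. It also hits the union of the labels of any two nodes with the same color, since it does not avoid both nodes. Hence $S^*$ hits every test that the algorithm could generate.

If round $t$ is reached, there are $mN\Lambda$ earlier answers. By Theorem 3.1, each of the $m$ requirements rules out fewer than $N\Lambda$ of them as a partner for $S_t$. Some partner remains, and the algorithm outputs a pair. We have proved the following.

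**Theorem 3.3.** *Given $m$ requirements on groups of size at most $N$, the algorithm uses a number of rounds and tests polynomial in $m$, $N$ and $1/\varepsilon$. Each test is a nonempty subset of one group. Apart from the oracle, the running time is polynomial in the input size and $1/\varepsilon$. For each feasible set $S^*$, with probability at least $1-\varepsilon$, the following both hold, however the oracle chooses its hitting sets.*

*(a) The set $S^*$ hits every test that is generated.*

*(b) The algorithm outputs two answers whose union is feasible.*

The statement about costs follows.

**Theorem 3.4.** *There is a polynomial $\mu=\mu(m,N)$ with the following property. Suppose that the group version for a mergeable class has an algorithm that, on feasible instances with at most $\mu$ groups of size at most $N$, returns a $\rho$-approximation with probability at least $1/2$. Then the covering version, with $m$ groups of size at most $N$ and arbitrary supplies, has an algorithm that returns a $2\rho$-approximation with probability at least $1/2$. It uses polynomially many calls to the given algorithm and polynomial additional time.*

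*Proof.* Run the algorithm of Theorem 3.3 with $\varepsilon=1/4$. To answer in round $j$, call the given algorithm $\lceil\log_2(4t)\rceil$ times on the groups $\mathcal H_j$. Keep the cheapest returned network $H_j$ that hits them, and answer $S_j=V(H_j)$. Give up if there is none. When a pair $l<j$ is output, merge $H_l$ and $H_j$.

Let $H^*$ be optimal for the covering version and take $S^*=V(H^*)$. With probability at least $3/4$ the three events above hold. Then $H^*$ is a solution of every instance $\mathcal H_j$. Given this, with probability at least $3/4$ every round finds a network of cost at most $\rho\,c(H^*)$. The merged network is then feasible and costs at most $2\rho\,c(H^*)$. Finally, $(3/4)^2>1/2$. $\square$

Independent repetition makes the probability of failure exponentially small.

**Remark.** Theorem 3.3 never looks at costs. It therefore transfers guarantees on several subadditive quantities at once, such as the total cost and the degree of each vertex. Each guarantee is doubled.

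## 4 Small requirements—the second reduction

For unit supplies, the number of tests can be made independent of the group sizes. We first extend Theorem 3.3 to a wider kind of requirement.

A *bundled requirement* consists of at most $N$ nonempty subsets of $V$, called *bundles*, a positive value for each bundle, and a positive threshold no larger than the total value. A set satisfies it if the bundles that it hits have total value at least the threshold. An example is the partial group Steiner problem, in which only a prescribed number of the groups must be reached.

**Lemma 4.1.** *Theorem 3.3 holds for $m$ bundled requirements. Each test is now a union of bundles of one requirement.*

*Proof.* For $S\subseteq V$, let $\beta(S)$ be the set of bundles hit by $S$. A bundled requirement on $S$ is a requirement of the form (1.1) on $\beta(S)$. Run the algorithm with the bundles as its vertices. Give the oracle the union of the bundles in each test, and translate an answer $S$ into $\beta(S)$.

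The set $S$ hits such a union exactly when $\beta(S)$ hits the test. Also $\beta(S\cup S')=\beta(S)\cup\beta(S')$. Both conclusions follow by applying Theorem 3.3 to $\beta(S^*)$. $\square$

We now hash each group into a small number of bundles, as in color coding [1].

**Theorem 4.2.** *For unit supplies, Theorem 3.3 holds for a modified algorithm whose numbers of rounds and tests are polynomial in $m$, $K$ and $1/\varepsilon$. Consequently Theorem 3.4 holds for unit supplies with $\mu$ polynomial in $m$ and $K$.*

*Proof.* Let $J=\lceil mK^2/\varepsilon\rceil$. For each $i$, place the vertices of $g_i$ independently and uniformly in $J$ bins. Make each nonempty bin a bundle of value 1, and use the threshold $k_i$. Report failure if there are fewer than $k_i$ bundles. The bundles of a group are disjoint, so any set that satisfies these bundled requirements is feasible.

Given a feasible $S^*$, choose $k_i$ vertices of $S^*\cap g_i$ for each $i$. The probability that two vertices chosen for the same group share a bin is at most $mK^2/(2J)\le\varepsilon/2$. If this does not happen, $S^*$ satisfies the bundled requirements.

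Apply Lemma 4.1 with $J$ in place of $N$ and $\varepsilon/2$ in place of $\varepsilon$. Every test is still a subset of one input group, so the proof of Theorem 3.4 applies unchanged. $\square$

## 5 Extensions

### 5.1 Particular networks

When the input graph is a tree, Garg, Konjevod and Ravi [7] approximate the group Steiner problem with $\mu$ groups of size at most $N$ within $O(\log N\log\mu)$, in randomized polynomial time. Theorems 3.4 and 4.2 give the following.

**Corollary 5.1.** *On trees, the covering Steiner problem has a randomized polynomial-time approximation with ratio $O(\log N\log(mK))$ for unit supplies, and $O(\log N\log(mN))$ for arbitrary supplies.*

The first bound is Theorem 3.4 of [13]. We include it to show that it follows from the group case alone; better bounds are known [3, 10].

In the *directed covering Steiner problem* the networks are the arborescences out of a root in a digraph with nonnegative arc costs. Grandoni, Laekhanukit and Li [9, Theorem 1.1] give a randomized $O(\log^2\mu/\log\log\mu)$-approximation for directed Steiner tree with $\mu$ terminals. On a graph with $n'$ vertices it runs in time $(n')^{O(\log^5\mu)}$.

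**Corollary 5.2.** *The directed covering Steiner problem with arbitrary supplies has a randomized quasi-polynomial-time approximation with ratio $O(\log^2(mN)/\log\log(mN))$.*

*Proof.* The union of two arborescences with the same root contains an arborescence on the union of their vertex sets, so the class is mergeable. An instance of the group version becomes a directed Steiner tree instance if we add one terminal for each group, with arcs of cost zero from the members of the group. Apply the algorithm of [9] in Theorem 3.4. $\square$

Directed Steiner tree is the case $N=1$. By [9, Theorem 1.2], no quasi-polynomial-time algorithm has ratio $o(\log^2m/\log\log m)$ for it, unless the Projection Games Conjecture fails or $\mathrm{NP}\subseteq\bigcap_{0<\gamma<1}\mathrm{ZPTIME}(2^{n^\gamma})$. Under these assumptions the ratio in Corollary 5.2 has the best possible order as a function of $mN$.

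The *minimum-degree Steiner $k$-tree problem* asks for a tree that contains at least $k$ given terminals and has the least maximum degree.

**Corollary 5.3.** *A polynomial-time ratio $\rho$ for minimum-degree group Steiner tree, on instances whose number of groups is at most a fixed polynomial in $k$, gives a randomized polynomial-time ratio $2\rho$ for minimum-degree Steiner $k$-tree on the same graph.*

*Proof.* Try each vertex as the root, and force it into every solution by an additional singleton group. A spanning tree of the union of two trees through the root has maximum degree at most the sum of theirs. Apply Theorem 4.2 with $m=1$. $\square$

### 5.2 Matroid requirements

The usual generalization of the covering Steiner problem asks for a network whose vertices span a matroid [4]. We show that Theorem 3.4 has no black-box extension to this problem. The proof uses two known results.

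**Theorem 5.4.** *(Balcan and Harvey [2].) Let $n$ be large and let $8\le\kappa=2^{o(n^{1/3})}$. There is a family $\mathcal A$ of $\kappa$ subsets of an $n$-element set, each of size $n^{1/3}$, with the following property. For every $\mathcal B\subseteq\mathcal A$ there is a matroid in which the members of $\mathcal B$ have rank $O(\log\kappa)$, with an absolute constant, and the other members of $\mathcal A$ are independent.*

**Lemma 5.5.** *(Paturi, Pudlák and Zane [15].) Let $\Phi$ be a formula in conjunctive normal form with at most $C$ literals per clause. Call a variable critical for a satisfying assignment if changing it makes $\Phi$ false. The probability that a uniformly random assignment satisfies $\Phi$ and has at least $M$ critical variables is at most $2^{-M/C}$.*

*Proof.* We recall their argument. Let there be $\kappa$ variables, and assign them in random order. If some clause forces the current variable, obey the first such clause; otherwise toss a fair coin.

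Fix a satisfying assignment $x$ with at least $M$ critical variables. Each of them provides the only true literal of some clause. As long as the process agrees with $x$, such a variable is forced whenever it comes last in that clause, which has probability at least $1/C$. By convexity the process produces $x$ with probability at least $2^{-\kappa+M/C}$. So there are at most $2^{\kappa-M/C}$ such assignments. $\square$

We use the model of Section 2.2. The reduction is given the whole matroid.

**Theorem 5.6.** *Let $n$ be a large sixth power and let $L=\lfloor2^{n^{1/6}/3}\rfloor$. There is a matroid on $n$ vertices with the following property. For every randomized $L$-bounded reduction there are a monotone subadditive cost and an exact oracle such that, with probability $1-o(1)$, the output either does not span the matroid or costs $\Omega(n^{1/6})$ times as much as a cheapest spanning set.*

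*Proof.* Apply Theorem 5.4 with $\kappa=2^{n^{1/6}}$. Let $b=O(n^{1/6})$ be its bound on the rank, and put $C=\lceil n^{1/3}/b\rceil$. For $\mathcal D\subseteq\mathcal A$, let $c_{\mathcal D}(S)$ be the least number of members of $\mathcal D$ whose union contains $S$, or $C$ if that number exceeds $C$ or does not exist. This function is monotone and subadditive.

Given $\mathcal B\subseteq\mathcal A$, say that $T\in\mathcal A\setminus\mathcal B$ *helps* a family $\mathcal H$ of tests if the least cost of hitting $\mathcal H$ is smaller under $c_{\mathcal B\cup\{T\}}$ than under $c_{\mathcal B}$. Put $M=Cn(L+1)$. We claim that $\mathcal B$ can be chosen so that $|\mathcal A\setminus\mathcal B|\ge\kappa/3$ and no family of at most $L$ tests is helped by $M$ or more sets.

Choose $\mathcal B$ uniformly at random. For a nonempty family $\mathcal H$ and $1\le j\le C$, let $\Phi_{\mathcal H,j}$ state that no union of fewer than $j$ members of $\mathcal B$ hits $\mathcal H$. This is a formula in conjunctive normal form in the variables "$A\in\mathcal B$", with at most $C$ literals per clause.

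If $j$ is the least cost of hitting $\mathcal H$ under $c_{\mathcal B}$, then $\mathcal B$ satisfies $\Phi_{\mathcal H,j}$, and every set that helps $\mathcal H$ gives a critical variable. There are at most $C2^{nL}$ pairs $(\mathcal H,j)$. By Lemma 5.5, some family is helped by $M$ or more sets with probability at most $C2^{nL}2^{-M/C}=C2^{-n}=o(1)$. Also $|\mathcal A\setminus\mathcal B|\ge\kappa/3$ with probability $1-o(1)$. This proves the claim.

Fix such a $\mathcal B$ and truncate its matroid to rank $n^{1/3}$. Draw $T$ uniformly from $\mathcal A\setminus\mathcal B$ and use the cost $c_{\mathcal B\cup\{T\}}$. The set $T$ spans the matroid and costs 1. On the other hand, rank is subadditive, so every spanning set $S$ has $c_{\mathcal B}(S)=C$.

When $T$ does not help a family, the oracle returns a fixed set that is optimal under $c_{\mathcal B}$. This set is optimal under the true cost as well. Otherwise it returns any optimal set. By monotonicity, the value of a set $S$ is the least cost of hitting the singletons of $S$. Since $L\ge n$, we may treat value queries, and the final output, as families of tests.

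Fix the coins of the reduction and run it with the answers given by $c_{\mathcal B}$. The probability that $T$ helps one of the resulting $L+1$ or fewer families is at most $3(L+1)M/\kappa=o(1)$. If it helps none, the true run is the same, and an output that spans the matroid costs $C=\Omega(n^{1/6})$. Averaging gives a single $T$ as required. $\square$
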